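# The Global α-Divergence Minimizer Is Asymptotically an α-BP Fixed Point on Almost Every Sparse Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** α belief propagation (α-BP) replaces the minimization of an α-divergence over product distributions by one local problem per factor. On graphs with loops this replacement has been a heuristic. We prove that, for every $\alpha\in(0,1)$, each global minimizer is asymptotically an α-BP fixed point, and that the messages give the optimal value of the global problem up to $o(N)$ on $N$ nodes. The result holds at every positive temperature and for every finite alphabet. It holds for all bounded potentials simultaneously, on all but a superexponentially small fraction of sparse graphs. It is false for every $\alpha\ge1$. Letting $\alpha\to1$ shows that, on the same graphs, the log-partition function of every such model is asymptotically the Bethe value of an approximate fixed point of standard BP. No correlation decay, replica symmetry or convexity is assumed.

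## I. Introduction

Approximate inference often replaces a distribution $p$ by a fully factorized surrogate $q$ that minimizes a divergence. The α-divergences connect mean field ($\alpha\to0$) with exact marginalization ($\alpha=1$). For $\alpha\ne0$, even evaluating the objective requires a partition function.

Liu, Vu, Li and Rasmussen [1] obtain α-BP by localizing this objective: while one factor is refined, all other factors of $p$ are replaced by their surrogates. The fixed points are those of fractional BP [2] and of fully factorized power expectation propagation [3]. Minka [3] showed that localization preserves stationary points at $\alpha=0$, and compared the local and global problems numerically for other values. The analysis in [1] gives conditions for convergence. It leaves open whether the fixed points are related to the divergence that motivates them. The replacement is not small in any direct sense, since the Kullback–Leibler divergence between $p$ and any product distribution is typically of order $N$.

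Earlier accuracy results mostly concern $\alpha=1$, where fixed points are stationary points of the Bethe free energy [4]. The free energy is determined by local structure under uniqueness or spectral conditions [5], [6]. On random factor graphs, Coja-Oghlan and Perkins proved the BP equations under replica symmetry, and the Bethe formula under an additional convergence assumption [7]. Without replica symmetry, they showed that $p$ is a mixture of states described by approximate BP fixed points [8]. Under a positivity condition, they computed the free energy from the whole weighted family of states [9]. Panchenko recently proved the Mézard–Parisi formula for diluted even $p$-spin and $K$-sat models [10]. In [7]–[10] the potentials are drawn independently of the graph.

This work shows that $\alpha<1$ behaves more simply than $\alpha=1$. The results are as follows:

a. For $\alpha\in(0,1)$, every global minimizer is asymptotically a single α-BP fixed point, whose messages give the optimal value (Theorem 1). The potentials may be chosen after seeing the graph.

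b. For standard BP, the Bethe formula is asymptotically exact at some approximate fixed point, in the same generality (Corollary 1).

c. Statement a fails for every $\alpha\ge1$ (Proposition 2).

The reason is that global optimality makes the tilted distribution $p^\alpha q^{1-\alpha}$ entropically independent, in the sense of [11]. This step is an instance of the duality between Brascamp–Lieb and entropy inequalities [12]. The main work is to show that entropic independence makes the Bethe approximation exact (Theorem 2). We use the pinning lemma of [13], [14] as in [8]. We also borrow Subag's idea of taking many replicas [15], and one of our two entropy bounds is a form of the edge–vertex entropy inequality [16], [17].

## II. Preliminary

Throughout, $\mathcal A$ is a fixed alphabet of size $a\ge2$, and $d\ge1$ is fixed. We write $\|\cdot\|$ for the $\ell^1$-norm, $\operatorname{osc}f=\max f-\min f$, and $\langle\nu,f\rangle=\sum_x\nu(x)f(x)$. Subscripts on a joint distribution denote marginals. Entropy and mutual information are $H$ and $I$.

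### A. Graphical Models

Consider a simple graph on $[N]$ with edge set $\mathcal E$, where $M=|\mathcal E|\le dN$. Node $s$ has neighbors $\mathcal N(s)$ and degree $d_s$. A pairwise Markov random field is
$$p(x)=\frac1Z\prod_s\phi_s(x_s)\prod_{(s,t)\in\mathcal E}\phi_{st}(x_s,x_t),\qquad x\in\mathcal A^N .$$
The potentials are *$\theta$-bounded* if $|\log\phi_s|\le\theta$ and $|\log\phi_{st}|\le\theta$.

**Definition 1.** A property holds for *almost every graph* if, for every $\kappa>0$, all sufficiently large $N$ and all $M\le dN$, it fails for at most a fraction $e^{-\kappa N}$ of the simple graphs on $[N]$ with $M$ edges.

With $d$ large enough, such a property holds with high probability whenever edges are independent and have probabilities at most $c/N$. Indeed, the exceptional graphs with $M$ edges then have total probability at most $e^{-\kappa N}(cN/2)^M/M!$. This covers sparse Erdős–Rényi graphs and block models. Random regular graphs are also covered, because graphs of a fixed degree form a fraction $e^{-O(N)}$ of those with the same number of edges [18].

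**Lemma 1.** For every $\kappa$ there is a function $\omega(D)$, tending to $0$ as $D\to\infty$, such that for large $N$ and all $M\le dN$, all but a fraction $e^{-\kappa N}$ of the graphs satisfy
$$\sum_{s:\,d_s>D}(1+d_s)\le\omega(D)N\qquad\text{for all }D\ge3. \tag{1}$$

*Proof.* Draw the $2M$ endpoints independently and uniformly. The result is simple with probability at least $(1-(1+2d)/N)^{dN}$, which is bounded below, and it is then a uniform simple graph. There are at most $2^{2M+N}$ degree sequences, so the multinomial formula gives $\mathbb E\prod_s d_s!\le2^{2M+N}(2d)^{2M}$. By Markov's inequality, $\sum_s\log d_s!\le C(\kappa,d)N$ outside a fraction $e^{-\kappa N}$. Finally, $\log d_s!\ge d_s\log(D/e)$ when $d_s>D$. ∎

### B. Divergence Measures

For a product distribution $q$ and $\alpha>0$, put
$$\Phi_\alpha(q)=\frac1\alpha\log\sum_x\big(Zp(x)\big)^\alpha q(x)^{1-\alpha}.$$
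This is the Rényi variational bound [19]. The α-divergence is
$$\mathcal D_\alpha(p\|q)=\frac{1-e^{\alpha(\Phi_\alpha(q)-\log Z)}}{\alpha(1-\alpha)},$$
with $\mathcal D_1(p\|q)=KL(p\|q)$. A *global minimizer* is a product distribution that minimizes $\mathcal D_\alpha(p\|\cdot)$. For $\alpha<1$, it is a maximizer of $\Phi_\alpha$. Allowing unnormalized surrogates, as in [1], gives the same minimizers up to scale: the best multiple of $q$ for the target $Zp$ has mass $e^{\Phi_\alpha(q)}$.

### C. α Belief Propagation

Positive messages $m=(m_{ts})$ define beliefs and edge kernels
$$b_s=\frac1{Z_s}\phi_s\prod_{t\in\mathcal N(s)}m_{ts},\qquad K_{st}(x_s,x_t)=\Big(\frac{\phi_{st}(x_s,x_t)}{m_{ts}(x_s)\,m_{st}(x_t)}\Big)^{\alpha},$$
where $Z_s$ normalizes $b_s$. In this notation the update rule of [1] is
$$m^{\rm new}_{ts}(x_s)\propto m_{ts}(x_s)\sum_{x_t}K_{st}(x_s,x_t)\,b_t(x_t).$$
Define the residual and the value of the messages by
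$$\operatorname{res}_\alpha(m)=\sum_{t\to s}\operatorname{osc}\log\frac{m_{ts}^{\rm new}}{m_{ts}},\qquad F_\alpha(m)=\sum_s\log Z_s+\frac1\alpha\sum_{(s,t)\in\mathcal E}\log\langle b_s\otimes b_t,K_{st}\rangle .$$
Fixed points are the zeros of the residual. The value $F_\alpha$ is the estimate of [3], and $F_1$ is the Bethe formula for $\log Z$.

Sinkhorn's theorem [20] says that the rows and columns of a positive matrix can be rescaled to have any two positive probability vectors as marginals. Hence, for each positive product distribution $q$, there are messages with
$$\sum_{x_t}K_{st}(x_s,x_t)q_t(x_t)=1=\sum_{x_s}q_s(x_s)K_{st}(x_s,x_t) \tag{2}$$
on every edge. We call them *the messages of $q$*. Equation (2) reads $m_{ts}^\alpha=\sum_{x_t}\phi_{st}^\alpha m_{st}^{-\alpha}q_t$. For $\theta$-bounded potentials this gives
$$\operatorname{osc}\log m_{ts}\le2\theta,\qquad|\log K_{st}|\le4\alpha\theta. \tag{3}$$
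If the beliefs of these messages equal $q$, the messages are a fixed point.

### D. Two Elementary Facts

**Lemma 2.** Let $\Psi>0$ on $\mathcal A^r$. Suppose that $\pi=\Psi\prod_if_i(x_i)$ and $\pi'=\Psi\prod_if'_i(x_i)$, with $f_i,f_i'\ge0$, are distributions with the same one-coordinate marginals. Then $\pi=\pi'$, and $f_i\propto f'_i$ for each $i$.

*Proof.* Both supports equal the product of the supports of the marginals. On this set $\log(\pi/\pi')$ is a sum of one-coordinate functions. Therefore $KL(\pi\|\pi')+KL(\pi'\|\pi)=\langle\pi-\pi',\log(\pi/\pi')\rangle=0$. ∎

**Lemma 3.** Let $f$ and $g\ge0$ be continuous on a compact set, with $f=0$ wherever $g=0$. For each $\varepsilon>0$ there is $C$ such that $|f|\le\varepsilon+Cg$.

*Proof.* On the compact set $\{|f|\ge\varepsilon\}$, the function $g$ is bounded away from zero. ∎

## III. Global Minimizers as Fixed Points of α-BP

### A. Main Result

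**Theorem 1.** Fix $\alpha\in(0,1)$ and $\theta,\varepsilon>0$. Almost every graph has the following property. For all $\theta$-bounded potentials, every global minimizer $q$ is positive, and its messages $m$ satisfy

(i) $\sum_s\|\log(b_s/q_s)\|_\infty\le\varepsilon N$;

(ii) $\operatorname{res}_\alpha(m)\le\varepsilon N$;

(iii) $|F_\alpha(m)-\Phi_\alpha(q)|\le\varepsilon N$.

The proof uses the next theorem, which is proved in Section IV.

**Theorem 2.** Fix $B,\beta,\varepsilon>0$. Almost every graph has the following property. Let $\rho_s,q_s$ be positive distributions on $\mathcal A$, and let $K_{st}$ be positive kernels satisfying (2), with
$$|\log K_{st}|\le B,\qquad|\log\rho_s|\le B(1+d_s).$$
Let $L$ normalize $\mu=e^{-L}\prod_s\rho_s\prod_{(s,t)}K_{st}$. Suppose that
$$\beta\sum_sKL(\nu_s\|q_s)\le KL(\nu\|\mu)\quad\text{for every distribution $\nu$ on }\mathcal A^N. \tag{4}$$
Then $\sum_s\|\log(\rho_s/q_s)\|_\infty\le\varepsilon N$ and $|L|\le\varepsilon N$.

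Condition (4) is entropic independence. Taking $\nu=\mu$ shows that it forces $\mu_s=q_s$. On a tree, $\prod q_s\prod K_{st}$ is a distribution with marginals $q_s$, so Lemma 2 gives $\rho_s=q_s$ and $L=0$. Theorem 2 says that the loops change these identities by $o(N)$.

*Proof of Theorem 1.* Hold all factors of $q$ except $q_s$ fixed. Then $e^{\alpha\Phi_\alpha(q)}=\sum_{x_s}q_s^{1-\alpha}\phi_s^\alpha c_s$ for a positive function $c_s$ with $\operatorname{osc}\log c_s\le2\alpha\theta d_s$. By Hölder's inequality, the unique maximizer is $q_s\propto\phi_sc_s^{1/\alpha}$. So $q$ is positive and $\operatorname{osc}\log q_s\le2\theta(1+d_s)$. By (3), $b_s$ obeys the same bound.

Let $\mu\propto p^\alpha q^{1-\alpha}$. For any distribution $\nu$, put $\bar\nu=\prod_s\nu_s$. Optimality of $q$ and Jensen's inequality give
$$\begin{aligned}\alpha\Phi_\alpha(q)\ge\alpha\Phi_\alpha(\bar\nu)&\ge\alpha\langle\nu,\log(Zp)\rangle+(1-\alpha)\langle\nu,\log\bar\nu\rangle+H(\nu)\\&=\alpha\Phi_\alpha(q)-KL(\nu\|\mu)+(1-\alpha)\sum_sKL(\nu_s\|q_s).\end{aligned} \tag{5}$$
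This is (4) with $\beta=1-\alpha$.

Put $\rho_s=b_s^\alpha q_s^{1-\alpha}/\zeta_s$, where $\zeta_s$ is the normalizer. The definitions of $b_s$ and $K_{st}$ give
$$(Zp)^\alpha q^{1-\alpha}=\prod_sZ_s^\alpha\zeta_s\rho_s\prod_{(s,t)}K_{st}.$$
Thus $\mu$ has the form required in Theorem 2, with $B=1+4\theta+\log a$, and
$$\alpha\big(\Phi_\alpha(q)-F_\alpha(m)\big)=L+\sum_s\log\zeta_s-\sum_{(s,t)}\log\langle b_s\otimes b_t,K_{st}\rangle. \tag{6}$$

Apply Theorem 2 with accuracy $\varepsilon'$, and let $\xi_s=\|\log(b_s/q_s)\|_\infty$. Since $b_s/q_s\propto(\rho_s/q_s)^{1/\alpha}$ and both $b_s,q_s$ are normalized, $\sum_s\xi_s\le2\varepsilon'N/\alpha$. Also $|\log\zeta_s|\le\xi_s$, and (2) gives
$$\Big|\log\sum_{x_t}K_{st}(x_s,x_t)b_t(x_t)\Big|\le\min(\xi_t,B).$$
Given $\kappa$, we may assume (1), applied with $\kappa+1$. Then the residual and the last sum in (6) are both at most
$$2\sum_td_t\min(\xi_t,B)\le\big(4D\varepsilon'/\alpha+2B\omega(D)\big)N$$
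in absolute value. Choosing $D$ large and then $\varepsilon'$ small proves (i)–(iii). ∎

### B. Remarks on the Main Result

**Remark 1.** Replace each $\phi_s$ by $\phi_sq_s/b_s$. Then $m$ is an exact α-BP fixed point with beliefs exactly $q$. By (i), the singleton log-potentials have changed by at most $\varepsilon$ on average.

**Remark 2.** Theorem 1 does not say that the iteration finds this fixed point when there are several. It does identify the output under the condition of [1, Theorem 1]. For the binary models treated there, that proof shows that the update of the message log-ratios is $\lambda^*$-Lipschitz in $\ell^2$, where $\lambda^*$ is the largest singular value of an explicit matrix. Suppose $\lambda^*$ is bounded away from $1$ from below. By (ii) and (3), one update moves the log-ratios of $m$ by $O(\sqrt{\varepsilon N})$ in $\ell^2$. They are therefore within $O(\sqrt\varepsilon N)$ of the unique fixed point in $\ell^1$. By (i), α-BP then converges to the global minimizer up to vanishing average error.

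## IV. Bethe Approximation under Entropic Independence

This section proves Theorem 2. We may assume $B\ge\max(1,\log a)$.

The potentials depend on the graph, so a cavity argument does not apply to them directly. Instead, we fix rounded potentials and prove an estimate for every sufficiently regular law of the graph. Exponential tilting converts that estimate into a probability bound small enough for a union bound over all rounded potentials.

### A. Marked Graphs

Let $\mathcal T$ be a finite set of pairs of positive distributions on $\mathcal A$. Let $\mathcal K$ be a finite set of kernels $\mathcal A^2\to[e^{-B},e^B]$, closed under transposition. Give each node a *type* $(\rho_s,\tau_s)\in\mathcal T$. Here $\tau_s$ is a target for the marginal at $s$.

A *marked graph* is a list $G=(e_1,\dots,e_M)$ with $e_j=(u_j,v_j,K_j)\in[N]^2\times\mathcal K$. Self-loops and repeated edges are allowed, and $d_s$ counts occurrences of $s$ as an endpoint. The uniform law of one edge, or of the whole list, is denoted by $U$. Define the distribution
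$$\mu^G(x)=e^{-L(G)}\prod_s\rho_s(x_s)\prod_jK_j(x_{u_j},x_{v_j}).$$

For an edge $e=(u,v,K)$, write $\mu^G_e$ for the law of $(x_u,x_v)$. Let $\tau_e$ be the distribution proportional to $K\cdot(\tau_u\otimes\tau_v)$, and put
$$\iota(e)=\langle\tau_e,\log K\rangle,\qquad\delta(e)=\|K\tau_v-1\|_\infty+\|K^{T}\tau_u-1\|_\infty .$$
If $\delta(e)=0$, then $\tau_e=K\cdot(\tau_u\otimes\tau_v)$ has marginals $\tau_u,\tau_v$, and
$$\iota(e)=H(\tau_u)+H(\tau_v)-H(\tau_e),\qquad\langle\tau_e,1/K\rangle=1. \tag{7}$$

With a parameter $\Gamma\ge1$ and weights $w_s=1+d_s+\|\log\rho_s\|_\infty$, set
$$R(G)=\sum_j\delta(e_j)+\max_\nu\Big\{\sum_sw_s\|\nu_s-\tau_s\|-\Gamma\,KL(\nu\|\mu^G)\Big\}\ge0,$$
$$S(G)=L(G)+\sum_sKL(\tau_s\|\rho_s).$$
The quantity $R$ measures how far the hypotheses (2) and (4) are from holding.

Call a law $P$ of $G$ *$\Lambda$-regular* if it is invariant under type-preserving permutations of the nodes, and $P(G)\le e^\Lambda P(G')$ whenever $G$ and $G'$ differ in one edge.

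### B. An Estimate for Regular Laws

**Proposition 1.** For each $\varepsilon>0$ there is $C=C(\varepsilon,a,d,B)$ with the following property. Fix $\mathcal T,\mathcal K,\Gamma,\Lambda$. For all large $N$, all $M\le dN$, all type assignments and all $\Lambda$-regular laws,
$$\sum_s\|\rho_s-\tau_s\|+|\mathbb E\,S(G)|\le\varepsilon N+C\,\mathbb E\,R(G).$$

It matters that $C$ does not depend on $\mathcal T,\mathcal K,\Gamma,\Lambda$. Only the threshold on $N$ does.

*Proof.* Write $X\lesssim X'$ if, for every $\varepsilon$, we have $X-X'\le\varepsilon N+C\,\mathbb ER$ with the quantifiers of the proposition. Write $X\approx X'$ if both directions hold. Terms $o(\cdot)$ are uniform in $M$, the types and $P$. Lemma 3 will be applied with distributions ranging over closed simplices and kernel entries ranging over $[e^{-B},e^B]$, so its constants do not depend on $\mathcal T$ or $\mathcal K$.

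Given $G$, let $x\sim\mu^G$. Let $W$ be any random variable with $I(x;W|G)=o(N)$, and let $\nu$ be the law of $x$ given $(G,W)$. Since $\mathbb E\,KL(\nu\|\mu^G)=I(x;W|G)$, the definition of $R$ gives
$$\mathbb E\sum_j\delta(e_j)+\mathbb E\sum_sw_s\|\nu_s-\tau_s\|\le\mathbb ER+o(N). \tag{8}$$

*Step 1: pinning.* Let $T=\lceil\log N\rceil$. Independently of $(G,x)$, draw $n$ uniformly from $\{0,\dots,T-1\}$ and draw independent uniform nodes $i_1,i_2,\dots$. In Steps 1–3, take
$$W=(n,i_1,\dots,i_n,x_{i_1},\dots,x_{i_n}).$$
Then (8) applies. For a law $\pi$ on $\mathcal A^r$, put $\operatorname{dep}(\pi)=\|\pi-\pi_1\otimes\dots\otimes\pi_r\|$.

Suppose $x$ has any fixed law, $\nu$ is its law given $W$, and $y=(y_1,\dots,y_r)$ consists of fresh uniform nodes. Then
$$\mathbb E\operatorname{dep}(\nu_y)\le r\sqrt{(\log a)/T}. \tag{9}$$
To see this, let $h_n$ be the entropy of $x_{i_{n+1}}$ given all the indices and $x_{i_1},\dots,x_{i_n}$. For fixed $n$, the mean KL divergence from $\nu_y$ to the product of its marginals is $\sum_{l<r}(h_n-h_{n+l})$. Since $0\le h_n\le\log a$, its average over $n$ telescopes to at most $r^2\log a/(2T)$. Pinsker's inequality gives (9).

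For $J\subset[M]$, let $G_{-J}$ be $G$ without the edges indexed by $J$. Let $\nu^{-J}$ be $\mu^{G_{-J}}$ conditioned on the pinned values. Consider the *decoupled law*, in which $G_{-J}$ keeps its distribution, $W$ is generated from $\mu^{G_{-J}}$, and the edges in $J$ are uniform and independent of both. Regularity and the bound $\mu^G\le e^{2B|J|}\mu^{G_{-J}}$ show that
$$\text{law of }(G,W)\ \le\ e^{(\Lambda+2B)|J|}\times\text{decoupled law}. \tag{10}$$

*Step 2: edges.* Take $J=\{j\}$ and write $e_j=(u,v,K)$. By (9) and (10), $\pi'=\nu^{-J}_{uv}$ satisfies $\mathbb E\operatorname{dep}(\pi')=o(1)$. Moreover, $\nu_{uv}\propto K\pi'$. If
$$\operatorname{dep}(\pi')+\|\nu_u-\tau_u\|+\|\nu_v-\tau_v\|+\delta(e_j)$$
vanishes, Lemma 2 gives $\nu_{uv}=\tau_{e_j}$. Apply Lemma 3 in the variables $(\pi',K,\tau_u,\tau_v)$, sum over $j$, and use (8). Since $\mu^G=\mathbb E[\nu|G]$, convexity of the norm yields
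$$\mathbb E\sum_j\|\mu^G_{e_j}-\tau_{e_j}\|\lesssim0. \tag{11}$$

*Step 3: nodes.* Fix $D$. Call $s$ *good* if $d_s\le D$, it has no self-loop, and it is not pinned. The expected number of other nodes is at most $2dN/D+de^\Lambda+T$.

For a good node $s$, let $J$ index its $r=d_s$ edges, let $y$ list their other endpoints, and put $\pi'=\nu^{-J}_y$. For fixed $J$ and $y$, uniform edges in $J$ join $s$ to $y_1,\dots,y_r$ with probability $(2/N^2)^r$. Summing over $J$ and $y$, we obtain from (9) and (10)
$$\mathbb E\big[\mathbf 1\{s\text{ good}\}\operatorname{dep}(\pi')\big]\le e^{(\Lambda+2B)D}\sum_{r\le D}\Big(\frac{2M}N\Big)^r r\sqrt{\frac{\log a}T}=o(1).$$

The node $s$ is unpinned and is isolated in $G_{-J}$. Orient its kernels away from $s$ and call them $K^{(1)},\dots,K^{(r)}$. Then
$$\nu_{s,y}(x_0,\dots,x_r)\propto\rho_s(x_0)\,\pi'(x_1,\dots,x_r)\prod_{i=1}^rK^{(i)}(x_0,x_i).$$
Suppose that
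$$\operatorname{dep}(\pi')+\|\nu_s-\tau_s\|+\sum_i\|\nu_{y_i}-\tau_{y_i}\|+\sum_{j\in J}\delta(e_j)$$
vanishes. Then $\tau_s\prod_i\tau_{y_i}K^{(i)}$ is a distribution with the same marginals as $\nu_{s,y}$, and Lemma 2 gives $\rho_s=\tau_s$.

Apply Lemma 3 for each $r\le D$ and sum over the good nodes. Each node $t$ occurs as a neighbor at most $d_t$ times, and each edge occurs at most twice. So (8), with $D$ large in terms of $\varepsilon$ and $d$, gives
$$\sum_s\|\rho_s-\tau_s\|\lesssim0. \tag{12}$$

*Step 4: replicas.* Put
$$\mathsf h=\sum_sH(\tau_s),\qquad\mathsf i=\mathbb E\sum_j\iota(e_j).$$
We shall prove that $\mathbb EH(\mu^G)\approx\mathsf h-\mathsf i$, by computing how much information many samples carry about the graph.

Let $k=\lceil\log\log N\rceil$. Given $G$, draw $x^1,\dots,x^k$ independently from $\mu^G$. Write $Y=(x^1,\dots,x^k)$ and $Y_s=(x_s^1,\dots,x_s^k)$. Define
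$$\mathsf J=\mathbb E\,KL\big(P(\cdot|Y)\,\|\,U\big)=H(Y)-k\,\mathbb EH(\mu^G)+KL(P\|U). \tag{13}$$
Regularity gives $KL(P\|U)\le\Lambda M=o(kN)$. This is the purpose of the replicas: the dependence among the edges is paid for once and then divided by $k$.

The *class* of a node is its type. The class of an edge consists of its kernel and the types of its two endpoints. Let $(z_i,c_i)_{i\le n'}$ be one of three lists: all nodes with their classes, the endpoints $u_j$ with the classes of $e_j$, or the endpoints $v_j$ with the classes of $e_j$. With $(G,Y)$ fixed and $i$ uniform, let $\widehat H=n'H(Y_{z_i}|c_i)$. We claim that
$$k^{-1}\,\mathbb E\widehat H\approx\mathbb E\sum_iH(\tau_{z_i}). \tag{14}$$

Expand $\widehat H$ by the chain rule over the replicas. For the $\ell$-th term, divide the list into cells according to $(c_i,x^1_{z_i},\dots,x^{\ell-1}_{z_i})$. That term equals $\sum_iH(\pi_i)$, where $\pi_i$ is the empirical distribution of $x^\ell$ on the cell of $i$.

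Now let $W$ consist of $x^1,\dots,x^{\ell-1}$ and the symbol counts of $x^\ell$ in all cells. There are $O(a^k)$ counts, so $I(x^\ell;W|G)=O(a^k\log N)=o(N)$. Let $\nu$ be the law of $x^\ell$ given $(G,W)$. Each $\pi_i$ is determined by $(G,W)$, so it equals the average of the marginals of $\nu$ over its cell. The target $\tau$ is constant on each cell. Hence
$$\sum_i\|\pi_i-\tau_{z_i}\|\le\sum_i\|\nu_{z_i}-\tau_{z_i}\|\le\sum_sw_s\|\nu_s-\tau_s\|.$$
Lemma 3 and (8) now apply uniformly in $\ell$, which proves (14).

By invariance of $P$, the array $Y$ is uniform once we condition on the number of nodes of each type that carry each string. These counts have entropy $O(a^k\log N)$. The standard estimate for multinomial coefficients therefore gives $H(Y)=\mathbb E\widehat H+O(a^k\log N)$ for the list of all nodes. With (13) and (14),
$$\mathsf J/k\approx\mathsf h-\mathbb EH(\mu^G). \tag{15}$$

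*Step 5: two bounds on $\mathsf J$.* The edges are independent under $U$. For any law $Q$ of $G$, the chain rule and convexity thus give
$$\sum_jKL(Q_{e_j}\|U)\le KL(Q\|U)\le\sum_j\mathbb E_Q\,KL\big(Q_{e_j|G_{-j}}\|U\big). \tag{16}$$
We apply both inequalities to $Q=P(\cdot|Y)$.

The right inequality and regularity give
$$\mathsf J\le\Lambda M+\sum_jI(e_j;Y|G_{-j})\le\Lambda M+k\sum_j\mathbb E\,KL(\mu^G\|\mu^{G_{-j}}).$$
The second step uses $(\mu^{G_{-j}})^{\otimes k}$ as a reference law for $Y$ given $G_{-j}$. Directly from the definitions,
$$KL(\mu^G\|\mu^{G_{-j}})=\langle\mu^G_{e_j},\log K_j\rangle+\log\langle\mu^G_{e_j},1/K_j\rangle .$$
By (7), this equals $\iota(e_j)$ when $\mu^G_{e_j}=\tau_{e_j}$ and $\delta(e_j)=0$. So Lemma 3, (8) and (11) give $\mathsf J/k\lesssim\mathsf i$.

For the reverse bound, assume $M\ge1$, since otherwise $\mathsf i=0$. Let $e=(u,v,K)$ be a uniformly chosen edge of $G$, with class $c$. Under $U$, the endpoints are independent given the class. The left inequality in (16), convexity and data processing give
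$$\begin{aligned}\mathsf J&\ge M\,I(u;v|c,Y)\ge M\,I(Y_u;Y_v|c,Y)\\&\ge M\big[H(Y_u|c,Y,G)+H(Y_v|c,Y,G)-kH(x_u^1,x_v^1|c)\big].\end{aligned}$$
After multiplication by $M$, the first two terms are $\mathbb E\widehat H$ for the two endpoint lists. The law of $(x^1_u,x^1_v)$ given $c$ is $\mathbb E[\mu^G_e|c]$, and $\tau_e$ is a function of $c$. Hence (11) and Lemma 3 give $M\,H(x^1_u,x^1_v|c)\approx\mathbb E\sum_jH(\tau_{e_j})$. Using (14), and then (7) with Lemma 3 and (8),
$$\mathsf J/k\gtrsim\mathbb E\sum_j\big[H(\tau_{u_j})+H(\tau_{v_j})-H(\tau_{e_j})\big]\approx\mathsf i .$$
Together with (15), the two bounds prove $\mathbb EH(\mu^G)\approx\mathsf h-\mathsf i$.

*Step 6: the partition function.* We have the identity
$$L(G)=H(\mu^G)+\sum_s\langle\mu^G_s,\log\rho_s\rangle+\sum_j\langle\mu^G_{e_j},\log K_j\rangle .$$
By (8) with constant $W$, and since $w_s\ge\|\log\rho_s\|_\infty$, the first sum has mean $\approx\sum_s\langle\tau_s,\log\rho_s\rangle$. By (11), the second has mean $\approx\mathsf i$. Thus $\mathbb EL(G)\approx-\sum_sKL(\tau_s\|\rho_s)$, that is, $\mathbb ES(G)\approx0$. With (12), this completes the proof. ∎

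### C. Proof of Theorem 2

Fix $\kappa$, and restrict to graphs satisfying (1), applied with $\kappa+1$. Let $\eta\in(0,1)$. Its value is specified in Step 3 and depends only on $\varepsilon,d,B,\omega$. Let $C$ be the constant of Proposition 1 for accuracy $\eta$.

*Step 1: tilting.* Fix any $\mathcal T,\mathcal K,\Gamma$, a type assignment and a sign. Put
$$\Psi(G)=\sum_s\|\rho_s-\tau_s\|\pm S(G)-C\,R(G).$$
Changing one edge changes $L(G)$ by at most $2B$ and $\log\mu^G$ by at most $4B$. It therefore changes $\Psi$ by at most $\Lambda_0=2B+C(2e^B+8+4B\Gamma)$. Also, $\Psi$ is invariant under type-preserving permutations.

For any fixed $\lambda>0$, the law $P\propto e^{\lambda\Psi}U$ is thus $\lambda\Lambda_0$-regular. For large $N$, Proposition 1 gives
$$\log\mathbb E_Ue^{\lambda\Psi}=\lambda\,\mathbb E_P\Psi-KL(P\|U)\le\lambda\eta N.$$
Hence $U(\Psi>2\eta N)\le e^{-\lambda\eta N}$.

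Take a union bound over signs, types and kernels. A uniform list of endpoints admits a choice with $\Psi>2\eta N$ with probability at most $2|\mathcal T|^N|\mathcal K|^Me^{-\lambda\eta N}$. Conditioning on simplicity costs a constant factor, as in Lemma 1. Since $\lambda$ is arbitrary, almost every graph satisfies
$$\sum_s\|\rho_s-\tau_s\|+|S(G)|\le2\eta N+C\,R(G) \tag{17}$$
for all types in $\mathcal T$ and all kernels in $\mathcal K$ simultaneously.

*Step 2: rounding.* Now let $\rho,q,K$ be as in Theorem 2. For $\gamma\in(0,\eta]$, choose $D_1$ with $B\omega(D_1)\le\gamma$. Round the data as follows:

- Choose $\hat\tau_s$ with $\|\hat\tau_s-q_s\|\le\gamma$.
- Choose $\hat K_{st}$ with values in $[e^{-B},e^B]$ and $|\log(\hat K_{st}/K_{st})|\le\gamma$.
- If $d_s\le D_1$, choose a distribution $\hat\rho_s$ with $|\log(\hat\rho_s/\rho_s)|\le\gamma$. Otherwise let $\hat\rho_s$ be uniform.

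These choices can be made from finite sets $\mathcal T,\mathcal K$ that depend only on $a,B,\gamma,D_1$. Let $G$ be the resulting marked graph, with types $(\hat\rho_s,\hat\tau_s)$. By (1), $\sum_s\|\log(\hat\rho_s/\rho_s)\|_\infty\le2\gamma N$. Consequently,
$$|L(G)-L|\le(2+d)\gamma N,\qquad\|\log(\mu^G/\mu)\|_\infty\le2(2+d)\gamma N. \tag{18}$$

In the rest of this step, implied constants depend only on $d$ and $B$. By (2), each $\delta(e_j)$ is $O(\gamma)$. Also $w_s\le3B(1+d_s)$. By (4), (18) and Pinsker's inequality,
$$\begin{aligned}R(G)&\le O(\Gamma\gamma N)+\sum_s\max_{0\le t\le2}\Big(w_st-\frac{\Gamma\beta t^2}2\Big)\\&\le O\Big(\Gamma\gamma+\omega(D)+\frac{D^2}{\Gamma\beta}\Big)N\end{aligned}$$
for every $D\ge3$. Here the maximum is bounded by $2w_s$ when $d_s>D$, and by $w_s^2/(2\Gamma\beta)$ otherwise.

Choose $D$, then $\Gamma$, then $\gamma$, so that $C\,R(G)\le\eta N$. This is possible because $C$ does not depend on these choices. They fix $\mathcal T$ and $\mathcal K$, and (17) becomes
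$$\sum_s\|\hat\rho_s-\hat\tau_s\|+\Big|L(G)+\sum_sKL(\hat\tau_s\|\hat\rho_s)\Big|\le3\eta N. \tag{19}$$

*Step 3: conclusion.* Since $\|\hat\rho_s-\rho_s\|\le2\|\log(\hat\rho_s/\rho_s)\|_\infty$, inequality (19) gives $\sum_s\|\rho_s-q_s\|\le8\eta N$. Since $q_s=\mu_s$, we also have $|\log(q_s/\rho_s)|\le2Bd_s$.

Fix $D_0\ge3$ and put $A=e^{3B(1+D_0)}$. If $d_s\le D_0$, all entries of $\rho_s,\hat\rho_s,q_s$ are at least $1/A$. Therefore
$$\|\log(\rho_s/q_s)\|_\infty\le A\|\rho_s-q_s\|,\qquad KL(\hat\tau_s\|\hat\rho_s)\le A\|\hat\tau_s-\hat\rho_s\|.$$
At every node, both left sides are at most $2B(1+d_s)$. So each of them sums to at most $(8A\eta+2B\omega(D_0))N$. By (18) and (19),
$$|L|\le\big((5+d+8A)\eta+2B\omega(D_0)\big)N.$$
Choose $D_0$ with $2B\omega(D_0)\le\varepsilon/2$, and then $\eta$ with $(5+d+8A)\eta\le\varepsilon/2$. Both conclusions follow. ∎

## V. Standard BP and the Range of α

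Theorem 1 holds for $\alpha$ arbitrarily close to $1$, which yields a statement about standard BP.

**Corollary 1.** Fix $\theta,\varepsilon>0$. On almost every graph, for all $\theta$-bounded potentials, there are messages with $\operatorname{osc}\log m_{ts}\le2\theta$ such that
$$\operatorname{res}_1(m)\le\varepsilon N,\qquad|F_1(m)-\log Z|\le\varepsilon N .$$

*Proof.* Let $q$ and $m$ be given by Theorem 1 for some $\alpha<1$, with accuracy $\varepsilon/2$. Hölder's inequality and the first line of (5), with $\nu=p$, give
$$0\le\log Z-\Phi_\alpha(q)\le\frac{1-\alpha}\alpha N\log a .$$
Keep $m$ fixed and change the exponent from $\alpha$ to $1$. The beliefs do not change. By (3), each $\log K_{st}$ changes by at most $4\theta(1-\alpha)$. Hence
$$\operatorname{res}_1(m)\le\operatorname{res}_\alpha(m)+16\theta(1-\alpha)M,\qquad|F_1(m)-F_\alpha(m)|\le8\theta(1-\alpha)M.$$
Take $\alpha$ close enough to $1$. ∎

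The fixed point in Corollary 1 need not describe the marginals of $p$, because Theorem 1 itself fails at $\alpha=1$.

**Proposition 2.** Let $\mathcal A=\{-1,1\}$.

(a) For every $\alpha\ge1$ and every 3-regular graph, there are $1$-bounded potentials for which (iii) fails with $\varepsilon=0.15/\alpha$.

(b) For $\alpha=1$ and large fixed $\theta$, a random 3-regular graph has, with high probability, $\theta$-bounded potentials for which (i) fails with $\varepsilon=0.3$.

*Proof.* (a) Take $\phi_s=1$ and $\phi_{st}=e^{x_sx_t}$. For $\alpha\ge1$ the divergence is strictly convex in $(q_s)_s$ and invariant under a global sign flip. So the minimizer is uniform and its messages are constant. This gives $F_\alpha=N\log2+\frac{3N}{2\alpha}\log\cosh\alpha$. The all-ones configuration alone gives $\Phi_\alpha\ge\frac32N+\frac{\alpha-1}\alpha N\log2$. Therefore
$$\alpha(\Phi_\alpha-F_\alpha)/N\ge\tfrac32(\alpha-\log\cosh\alpha)-\log2>0.15 .$$

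(b) Start with $\phi_s=1$ and $\phi_{st}=e^{\theta x_sx_t}$, and write $\mathbb E_0$ for expectation in this model. Since $\log Z\ge\theta M$ and $H(p)\le N\log2$, the mean number of disagreeing edges is at most $N\log2/(2\theta)$. With high probability the graph has edge expansion bounded below by an absolute constant [21]. The minority sign then occupies $O(N/\theta)$ nodes on average. So some node $o$ satisfies $\sum_s(1-\mathbb E_0x_ox_s)=O(N/\theta)$.

Now set $\phi_o=e^{x_o}$. The minimizer consists of the true marginals $q_s\propto e^{h_sx_s}$, where $\tanh h_s=\tanh(1)\,\mathbb E_0x_ox_s$. Correlations in a ferromagnet are nonnegative, so $h_s\in[0,1]$. The average of the $h_s$ is $1-O(1/\theta)$.

Write the messages of $q$ as $m_{ts}\propto e^{z_{ts}x_s}$. The distribution $\pi=K_{st}\cdot(q_s\otimes q_t)$ has marginals $q_s,q_t$, and
$$(h_s-z_{ts})+(h_t-z_{st})=\tfrac12\log(\pi_{++}/\pi_{--})\ge0. \tag{20}$$
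By (2), $z_{st}$ and $z_{ts}$ are the images of these two brackets under one odd increasing function. Thus $z_{st}+z_{ts}\ge0$ on every edge.

Suppose $\theta\to\infty$ and $h_s,h_t\to1$. Then $\pi_{+-}\pi_{-+}\le e^{-4\theta}\to0$ and $\pi_{+-}-\pi_{-+}\to0$, so both entries vanish in the limit. By (20), $z_{st}+z_{ts}\to1$.

There are $3N/2$ edges. For large $\theta$, the fields of the beliefs $b_s$ therefore sum to at least $1.4N$, whereas $\sum_sh_s\le N$. The sum in (i) is at least $0.4N$. ∎

Other messages do not repair these examples. If the beliefs at both ends of an edge equal $q$ and both residuals vanish, Lemma 2 forces the two messages to be those of $q$, up to scale. By Lemma 3, any messages with $\operatorname{osc}\log m_{ts}\le2\theta$ that satisfy (i) and (ii) for small $\varepsilon$ are close to the messages of $q$ on average.

## VI. Conclusion

For $0<\alpha<1$, the localization that defines α-BP asymptotically preserves the global minimizers and their value on almost every sparse graph, for couplings of any fixed strength. Global optimality supplies the weak dependence that earlier analyses of BP had to assume. The same mechanism gives a Bethe formula for $\log Z$ at every positive temperature.

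Our bounds give no rate in $N$, and they do not tell the optimal fixed point apart from the others. It also remains open whether Theorem 1 holds on every bounded-degree graph of large girth.
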